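# On the minimal speed needed to control entry-exit phenomena in planar fast-slow dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borsotti, Kuehn, and Sensi recently steered planar fast-slow systems to a target through repeated entry-exit processes, using discontinuous controls on the slow dynamics. We determine how regular such controls can be made near a non-degenerate turning point with a stable focus. There is an explicit critical Lipschitz constant $L_c$, measured in slow time and independent of the singular parameter $\varepsilon$. Below it, small oscillations decay to amplitude $\mathcal O(\sqrt\varepsilon)$ under every control. Above it, every sufficiently small fixed target can be reached from small amplitudes, and we compute the leading term of the minimum time. Controls with bounded, equicontinuous derivatives cannot sustain small oscillations, however large the bound.

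For the toy model of those authors, the obstruction is global, and a singular cycle can be maintained if and only if the allowed Lipschitz constant exceeds $L_c$. In this model, the largest outburst that can be produced from the equilibrium has order $\varepsilon$ below the threshold and order $\varepsilon^{2/3}$ at the threshold. Above the threshold it is bounded away from zero.

## 1 Introduction

Many models of epidemics, lasers, and interacting populations alternate between short outbursts and long quiet phases. They are naturally written as fast-slow systems with a parameter $0<\varepsilon\ll1$. During a quiet phase, the orbit follows an invariant line past a turning point, where the line changes from attracting to repelling, and it leaves only after a delay. This is called an *entry-exit process* [2, 3].

Borsotti, Kuehn, and Sensi [1] showed how to exploit the delay. By changing the slow speed at the right moment of each passage, a control can enlarge oscillations that would otherwise die out, until a target $z=\hat z$ is hit. The controls that achieve this in [1] jump between their bounds. A quantity such as a birth rate cannot jump, so one may ask whether these results can be improved to regular controls.

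In this work, we prove a sharp lower bound on the speed at which the control must vary. A dot denotes the derivative in $t$, and a prime the derivative in $\tau=\varepsilon t$. We measure the size of an oscillation by the *amplitude*
$$r=\big(y^2+z+\varepsilon|\log(z/\varepsilon)|\big)^{1/2}\ge\sqrt\varepsilon .$$
Thus, assuming that $r$ is small includes assuming that $\varepsilon$ is small. At an entry point $(y_\infty,\varepsilon^2)$ of the slow flow, $r\to|y_\infty|$ as $\varepsilon\to0$.

**Theorem 1.** *Consider, for $z>0$, the system*
$$\dot y=\varepsilon g(y,z,\varepsilon,u(t))+zh(y,z,\varepsilon),\qquad \dot z=zf(y,z,\varepsilon),\tag{1}$$
*where:*

*(a) $u(t)=U(\tau)$, and $U$ belongs to the set $\mathcal U_L$ of $L$-Lipschitz functions $[0,\infty)\to[u_m,u_M]$, with $L>0$ and $0<u_m<u_M$ fixed;*

*(b) $f,g,h$ are $C^3$ near $(y,z,\varepsilon)=0$, and at this point $f=0$, $f_y>0$, $h<0$, and $\gamma(u):=g(0,0,0,u)>0$ for all $u\in[u_m,u_M]$;*

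*(c) at the same point, $\delta(u):=\gamma(u)(h_y+f_z)/h-g_y>0$ for all $u\in[u_m,u_M]$.*

*Define*
$$L_c=\frac83\min_u\frac{\gamma(u)\delta(u)}{|\gamma_u(u)|}\in(0,\infty],\qquad \sigma(u)=\frac{L|\gamma_u(u)|}{8\gamma(u)}-\frac{\delta(u)}3,\qquad \Lambda=\max_u\sigma(u),$$
*so that $\Lambda$ has the sign of $L-L_c$. Then:*

*(i) Let $L<L_c$ and $\Lambda<\mu<0$. There are $r_0,C>0$, independent of $\varepsilon$ and of $U\in\mathcal U_L$, such that every orbit with $r(0)\le r_0$ satisfies*
$$r(\tau)\le C\big(r(0)e^{\mu\tau}+\sqrt\varepsilon\big)\tag{2}$$
*for all $\tau\ge0$. Hence no fixed target $\hat z>0$ can be reached if $r(0)$ is small enough.*

*(ii) Let $L>L_c$. There is $\hat z_0>0$ such that each $\hat z\in(0,\hat z_0]$ can be reached whenever $r(0)$ is small enough, with any prescribed $U(0)$. The infimum $T$ of the slow times needed satisfies*
$$T=\Big(\frac1\Lambda+o(1)\Big)\log\frac1{r(0)}\qquad\text{as }r(0)\to0,$$
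*uniformly in $\varepsilon$, the initial point, and $U(0)$.*

*(iii) Let $L$ be arbitrary, let $\omega$ be a modulus of continuity, and let $-\frac13\min\delta<\mu<0$. The conclusion of (i) holds for those $U\in\mathcal U_L$ whose derivative has modulus $\omega$.*

For a constant control $u$, system (1) has a focus with $r$ of order $\sqrt\varepsilon$ and trace $-\varepsilon\delta(u)+\mathcal O(\varepsilon^2)$. Hypothesis (c) makes this focus stable. The threshold therefore has a simple meaning: the relative rate of change of the slow speed $\gamma$ must exceed $8/3$ times the damping $\delta$. The factor $8/3$ does not depend on the model.

Theorem 1 is local and does not cover $L=L_c$. For the toy model of [1], we also obtain a global obstruction and settle the critical case.

### 1.1 The toy model

The model studied in detail in [1] is
$$\dot y=\varepsilon u(t)-z(y+b),\qquad \dot z=zy,\qquad b>0.\tag{3}$$
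For $u\equiv\bar u\in[u_m,u_M]$, its focus is $\mathbf e=(0,\varepsilon\bar u/b)$. In the limit $\varepsilon\to0$, the dynamics reduce to a sequence of entry points $y_{\infty,n}\in(-b,0)$. For all values of the parameters, a bang-bang control creates a stable cycle, and every target below the top of that cycle is reachable from every entry point [1, Proposition 3 and Lemma 2].

Here $\gamma(u)=u$ and $\delta(u)=u/b$, so
$$L_c=\frac{8u_m^2}{3b},\qquad \Lambda=\frac{L-L_c}{8u_m}.$$
In particular, enlarging $u_M$ does not lower the threshold. We write $X\asymp Y$ if $X/Y$ lies between two positive constants.

**Theorem 2.** *Consider (3) with controls in $\mathcal U_L$.*

*(i) In the limit $\varepsilon\to0$, if $L\le L_c$, then $y_{\infty,n}\to0$ for every control and every $y_{\infty,1}\in(-b,0)$. If $L>L_c$, some periodic control generates a cycle. For any $L$ and $\hat z>0$, reaching $\hat z$ takes at least $c/|y_{\infty,1}|-C$ entry-exit processes, with $c,C>0$ independent of $y_{\infty,1}$.*

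*(ii) Let $z_\varepsilon^{\max}$ be the supremum of $z$, over all times and controls, on orbits starting at $\mathbf e$ with $U(0)=\bar u$. For small $\varepsilon>0$,*
$$z_\varepsilon^{\max}\asymp\varepsilon\ \text{ if }L<L_c,\qquad z_\varepsilon^{\max}\asymp\varepsilon^{2/3}\ \text{ if }L=L_c,\qquad z_\varepsilon^{\max}\ge c>0\ \text{ if }L>L_c .$$

*(iii) Fix any initial point with $y_0>-b$ and $z_0>0$. There is $C$ such that, for small $\varepsilon$ and every control, $\limsup_{\tau\to\infty}z$ is at most $C\varepsilon$ if $L<L_c$, and at most $C\varepsilon^{2/3}$ if $L=L_c$.*

For comparison, the bang-bang strategy of [1] multiplies a small entry point by about $\sqrt{u_M/u_m}$ at each passage. For a target below the top of its cycle, it needs only $\mathcal O(\log(1/|y_{\infty,1}|))$ passages as $y_{\infty,1}\to0$.

### 1.2 Related works

The closest work is [1], from which we take the model class, the control problem, and the singular dynamics of (3). It places no restriction on the speed of the control. The entry-exit function and the logarithmic variable used in Section 3 are standard [2, 3].

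The theory of slowly varying inputs [4, 5] shows that a fixed system tracks a stable equilibrium when the input is slow enough. It does not provide a sharp rate, nor one that is uniform as the stability degenerates with $\varepsilon$. Critical rates also occur in rate-induced tipping, for instance at folds [6] and in saddle-node problems [7]. Our threshold comes instead from resonance over many oscillations, and it concerns all inputs with a given speed bound.

The description of laser and epidemic models as weakly damped Toda-type oscillators is classical [8, 9], and their subharmonic response to a prescribed periodic forcing is studied in [9, 10]. Pumping at a limited rate against friction has been studied for swings in [11]. Theorem 1(iii) rests on the idea of adiabatic invariance [12], and Lemma 5 uses the Poincaré–Melnikov expansion. Lemma 4 is an elementary Kolmogorov-type inequality with a one-sided bound on the second derivative (see [13] for this family), and we claim no novelty for it. To our knowledge, the sharp threshold, the asymptotics of the minimum time, and the critical exponent $2/3$ are new.

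### 1.3 Outline of the paper

Section 2 treats the singular limit of the toy model through a Lyapunov function valid at all amplitudes. Section 3 analyzes a single oscillation for $\varepsilon>0$. Section 4 combines many oscillations to obtain the bounds on reachability and on the minimum time, and completes the proof of Theorem 2. Section 5 reduces (1) to the form used in Sections 3 and 4, which proves Theorem 1.

## 2 Singular limit

Replacing $(y,z,u,t,\varepsilon)$ by $(y/b,\,z/b,\,u/u_m,\,bt,\,\varepsilon u_m/b^2)$ preserves the form of (3) and replaces $L$ by $Lb/u_m^2$. Whenever we treat the toy model, we therefore assume $b=u_m=1$, so that $L_c=8/3$.

Throughout the paper, $k$ is the $1$-periodic function equal to $2s(1-s)$ on $[0,1]$. In this interval it exceeds $3/8$ exactly on $(1/4,3/4)$, and
$$\int_0^1k=\frac13,\qquad \int_0^1\Big|k-\frac38\Big|=\frac18.\tag{4}$$

### 2.1 Fast formulation

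Put $F(y)=y-\log(1+y)$. The fast flow conserves $z+F(y)$. A fast orbit of height $Z$ therefore joins an exit point $B_{\rm f}(Z)>0$ to an entry point $-A_{\rm f}(Z)\in(-1,0)$, and these are the two roots of $F=Z$.

**Lemma 1.** *For every $Z>0$, $\;1/A_{\rm f}(Z)-1/B_{\rm f}(Z)\ge2/3$.*

*Proof.* Write $B=B_{\rm f}(Z)$ and $A^*=3B/(3+2B)$. We must show that $A_{\rm f}(Z)\le A^*$. This is clear if $B\ge3$, since then $A^*\ge1$. For $0<B<3$,
$$\frac{d}{dB}F(-A^*)=\frac{B}{1+B-4B^3/27}>\frac B{1+B}=\frac d{dB}F(B).$$
Integrating from $0$ gives $F(-A^*)\ge Z$. ∎

### 2.2 Slow formulation

An entry-exit process of duration $\ell$ from $-A$ to $B$ satisfies $y'=U$ and $\int_0^\ell y\,d\tau=0$ [1, Section 3]. Equivalently,
$$A=\int_0^\ell\Big(1-\frac\tau\ell\Big)U\,d\tau,\qquad B=\int_0^\ell\frac\tau\ell\,U\,d\tau.\tag{5}$$
A control can gain amplitude by ending higher than it started, but it cannot do so forever. The weight $\psi(u)=(5+3u)/8$ accounts for this.

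**Lemma 2.** *There is an absolute constant $c_0\in(0,1)$ such that, for every $\ell>0$ and every $L$-Lipschitz $U\ge1$, the numbers (5) satisfy*
$$\frac{\psi(U(0))}A-\frac{\psi(U(\ell))}B\le\frac L4\big(1-c_0\min\{1,L\ell\}\big)\,\psi(U(\ell)).$$

*Proof.* Put $\kappa=L\ell/8$ and $v(s)=U(\ell s)-1\ge0$, so that $|v_s|\le8\kappa$. Let $\bar v=\int_0^1v$, $P=2A/\ell$, and $Q=2B/\ell$. Then $P,Q\ge1$ and
$$PQ-1\ge P+Q-2=2\bar v .$$
Write $v(1)-v(0)=8\kappa\theta$ with $|\theta|\le1$, and $\psi_i=1+\frac38v(i)$. Thus $\psi_1-\psi_0=3\kappa\theta$.

Integration by parts gives $Q-P=\int_0^1kv_s\,ds$. For given $\theta$, this integral is largest when $v_s=8\kappa$ on the central interval of length $(1+\theta)/2$ and $v_s=-8\kappa$ elsewhere. Hence
$$\frac{Q-P}\kappa\le1+3\theta-\theta^2-\frac{\theta^3}3\le1+3\theta-\frac23\theta^2.\tag{6}$$
The left-hand side of the lemma equals
$$\frac L4\min\{\psi_0,\psi_1\}\frac R{PQ},\qquad\text{where}\quad R=\frac{Q\psi_0-P\psi_1}{\kappa\min\{\psi_0,\psi_1\}}.$$
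We claim that
$$R\le1+\tfrac{15}{16}(PQ-1).\tag{7}$$

If $\theta\ge0$, then $v\ge v(0)$ on $[1-\theta,1]$, so $\theta v(0)\le\bar v$. By (6),
$$R=\frac{Q-P}\kappa-\frac{3\theta P}{\psi_0}\le1+3\theta(\psi_0-1)\le1+\frac98\bar v,$$
which implies (7).

If $\theta=-p<0$, put $d=Q-1$. By (6),
$$R=\frac{Q-P}\kappa+\frac{3pQ}{\psi_1}\le1+3pd-\frac23p^2 .$$
For $p\le5/16$, this gives (7) because $d\le PQ-1$. For $p>5/16$, (6) gives $P\ge Q$, so $PQ-1\ge2d+d^2$. Then (7) follows from
$$3pd\le\tfrac{15}8d+\tfrac98pd\le\tfrac{15}{16}(2d+d^2)+\tfrac23p^2 .$$

It remains to bound $R/(PQ)$. If $\bar v\ge\kappa/25$, then (7) gives
$$\frac R{PQ}\le1-\frac1{16}\cdot\frac{2\bar v}{1+2\bar v}\le1-c_0\min\{1,L\ell\}.$$
Suppose instead that $\bar v<\kappa/25$. Since $v\ge8\kappa|\theta|$ at one endpoint, we have $\bar v\ge4\kappa\theta^2$, so $|\theta|\le1/10$. The two formulas for $R$ then give $R\le2\bar v/\kappa+3|\theta|Q\le PQ/2$. ∎

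### 2.3 Unified formulation

*Proof of Theorem 2(i).* Let the $n$th process start at time $\tau_n$, last $\ell_n$, and go from $y_{\infty,n}=-A_n$ to $B_n$. Define $V_n=\psi(U(\tau_n))/A_n$. Lemmas 1 and 2 give
$$V_{n+1}-V_n\ge\psi(U(\tau_{n+1}))\Big[\frac23-\frac L4\big(1-c_0\min\{1,L\ell_n\}\big)\Big].\tag{8}$$

If $L\le8/3$, we may take $L=8/3$. Since $\ell_n\asymp A_n\asymp1/V_n$ and $A_n<1$, we obtain $V_{n+1}\ge V_n+c/V_n$. Thus $A_n=\mathcal O(n^{-1/2})$.

For arbitrary $L$, (8) gives $V_{n+1}\ge V_n-L\psi(u_M)/4$. Reaching $\hat z$ after $n$ processes requires $A_{n+1}\ge A_{\rm f}(\hat z)$, and hence $n\ge c/A_1-C$.

Finally, let $L>8/3$ and $\lambda\in[0,L]$. Take the $\ell$-periodic control with minimum $1$ and $U'=\lambda\operatorname{sign}(k(\tau/\ell)-3/8)$. It belongs to $\mathcal U_L$ for small $\ell$. By (4) and (5), $B-A=\lambda\ell^2/16$ and $A,B=\ell/2+\mathcal O(\ell^2)$. Therefore
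$$F(B)-F(-A)=\Big(\frac\lambda{32}-\frac1{12}\Big)\ell^3+\mathcal O(\ell^4).$$
For small $\ell$, this is negative at $\lambda=0$ and positive at $\lambda=L$. At a zero, the fast flow takes $B$ back to $-A$, which gives a cycle. ∎

## 3 Perturbed system

### 3.1 Energy of the oscillations

Put $z=\varepsilon x$ and $w=\varepsilon\log x$, so that $r^2=y^2+z+|w|$. In this section and in Sections 4.1–4.2, we consider any system of the form
$$w'=y,\qquad y'=\gamma(U)+\alpha(U)y-x(1+\beta y)+\mathcal O\big(r^2(1+x)\big).\tag{9}$$
Here $\gamma>0$ is $C^2$, $\alpha$ is $C^1$, $\beta$ is constant, and $\delta:=\beta\gamma-\alpha>0$. We define $\sigma$ and $\Lambda$ as in Theorem 1. The toy model has $\gamma(u)=\delta(u)=u$, $\alpha=0$, $\beta=1$, and no remainder.

We work in a region $r\le r_1$, with $r_1$ small. Constants never depend on $\varepsilon$ or on $U\in\mathcal U_L$. Define
$$H=\frac{y^2}2-\frac{\beta y^3}3+z-\gamma(U)w .$$
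For a large constant $C_0$ we have $x-\gamma\log x+C_0\asymp x+|\log x|$, and hence $H+C_0\varepsilon\asymp r^2$. Since $z'=xy$, differentiation gives
$$H'=-\gamma_u(U)\,U'w-\delta(U)y^2+\mathcal O\big(r^3(1+x)\big).\tag{10}$$
Moreover, $y'\le C-x/2$, so
$$\int_0^\tau x\le C\Big(\tau+\max_{[0,\tau]}|y|\Big).\tag{11}$$
By (10), the derivative of $\log(H+C_0\varepsilon)$ is $\mathcal O(1+x)$. Thus, as long as $r\le r_1$,
$$|\log r(\tau)-\log r(0)|\le C(1+\tau).\tag{12}$$

We call a zero of $y$ a *peak* if $y'<0$ there, and a *trough* if $y'>0$.

### 3.2 Oscillations away from the focus

When $\sqrt\varepsilon\ll r\ll1$, the variable $-w$ moves like the height of a bouncing ball under gravity $\gamma(U)$. Given an initial state with $H>0$, set
$$a=\sqrt{2H(0)},\qquad u=U(0),\qquad \ell=2a/\gamma(u).$$
Define its phase by $\phi=\frac12(1+y(0)/a)$ if $w(0)\le0$, and by $\phi=0$ otherwise.

**Lemma 3.** *As $a\to0$ and $\varepsilon/a^2\to0$, the following hold uniformly in the initial state and in $U\in\mathcal U_L$.*

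*(i) On $[0,2\ell]$, we have $H=a^2/2+\mathcal O(a^3)$, $\int x=\mathcal O(a)$, and*
$$w(\tau)=-\frac{a^2}{\gamma(u)}\big(k(\phi+\tau/\ell)+o(1)\big).$$

*(ii) Every zero of $y$ in $[0,2\ell]$ is either a peak with $w>0$ and $z\sim a^2/2$, or a trough with $z<\varepsilon$ and $w\sim-a^2/(2\gamma(u))$. Both kinds occur.*

*(iii) We have*
$$\frac12\log\frac{H(\ell)}{H(0)}=\frac{\gamma_u(u)}{\gamma(u)}\int_0^\ell k(\phi+\tau/\ell)\,U'\,d\tau-\frac{\delta(u)}3\ell+o(\ell).\tag{13}$$

*Proof.* Fix a large $C_1$. As long as $\tau\le2\ell$ and $r\le C_1a$, (11) gives $\int x=\mathcal O(a)$, and (10) gives $H=a^2/2+\mathcal O(a^3)$. This in turn implies $r\le C_1a/2$. The estimates therefore hold on all of $[0,2\ell]$.

Rescale by $s=\tau/a$, $Y=y/a$, and $W=w/a^2$. Then
$$W_s=Y,\qquad Y_s=\gamma(u)-x+\mathcal O(a(1+x)),\qquad x=e^{a^2W/\varepsilon},\qquad\int x\,ds=\mathcal O(1).$$
Take any sequence of orbits with $a\to0$ and $\varepsilon/a^2\to0$. The functions $Y$ have uniformly bounded variation. Along a subsequence, $u$ and $\phi$ converge, $Y\to Y_*$ boundedly almost everywhere, and $W\to W_*$ uniformly. Write $\gamma$ for the limit of $\gamma(u)$.

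The bound on $\int x$ forces $W_*\le0$, and it shows that $z/a^2=(\varepsilon/a^2)x\to0$ in $L^1$. The estimate for $H$ then yields $Y_*^2=1+2\gamma W_*$ almost everywhere. Since $Y_*=(W_*)_s$ vanishes almost everywhere on $\{W_*=0\}$, this set has measure zero.

On $\{W_*<0\}$, we have $x\to0$ locally uniformly, so $(W_*)_{ss}=\gamma$. By the energy relation, each component of this set has length $2/\gamma$, unless an end of the time interval cuts it off. These components have full measure, so
$$W_*(s)=-k(\phi_*+\gamma s/2)/\gamma$$
for some $\phi_*$. If $W_*(0)<0$, then $Y(0)\to Y_*(0)$, which gives $\phi\to\phi_*$ modulo $1$. If $W_*(0)=0$, the definitions of $H$ and $\phi$ show that $\phi$ tends to an integer, and $\phi_*$ is an integer too. This proves (i). It also shows that $\int_0^\ell y^2\,d\tau=(\frac13+o(1))a^2\ell$, so (iii) follows by integrating (10).

At a zero of $y$, we have $x-\gamma(U)\log x=H/\varepsilon\to\infty$. Thus $x$ is either very large or very small, and (9) gives the alternatives in (ii). By (i), $w$ has both an interior local maximum and an interior local minimum. ∎

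### 3.3 Oscillations near the focus

When $r\asymp\sqrt\varepsilon$, the profile of $w$ is no longer parabolic. The next inequality shows that this can only help the control.

**Lemma 4.** *Let $w$ be $C^2$ on a compact interval $J$, with $w'\ne0$ in its interior and $w''\le\Gamma$, where $\Gamma>0$. Suppose that $w'=0$ at the endpoint where $w$ takes its minimum $w_0$. Put $p(w)=\sqrt{2\Gamma(w-w_0)}$. Then $|w'|\le p(w)$, and for every $m\in\mathbb R$,*
$$\frac83\Gamma\int_J|w-m|\,d\tau-\int_J(w')^2\,d\tau\ge\int_{w(J)}\big(p-|w'|\big)\,dw .$$

*Proof.* The first claim follows from $d\big((w')^2/2\big)/dw=w''\le\Gamma$. Substitute $w=w_0+\Gamma s^2/2$, with $0\le s\le S$. Then
$$\int_J|w-m|\,d\tau\ge\int\frac{|w-m|}p\,dw=\int_0^S\Big|w_0+\frac{\Gamma s^2}2-m\Big|\,ds\ge\frac{\Gamma S^3}8,$$
since the last integral is smallest when its integrand vanishes at $S/2$. Finally, $\int p\,dw=\Gamma^2S^3/3$ and $\int_J(w')^2d\tau=\int|w'|\,dw$. ∎

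**Lemma 5.** *For every $K$ there are $\eta,C>0$ such that the following holds for small $\varepsilon$. Suppose that $\sigma(u)\ge-\eta$ and $u_m+C\sqrt\varepsilon\le u\le u_M-C\sqrt\varepsilon$. Then a control in $\mathcal U_L$ steers any state with $U=u$ and $r\le K\sqrt\varepsilon$, in slow time at most $C$, to a state with $U=u$ and $K\sqrt\varepsilon\le r\le C\sqrt\varepsilon$.*

*Proof.* Put $q=w/\varepsilon$, $Y=y/\sqrt\varepsilon$, $s=\tau/\sqrt\varepsilon$, and $U=u+\sqrt\varepsilon\,\xi(s)$. The speed constraint becomes $|\xi_s|\le L$, and $\{r\le K\sqrt\varepsilon\}$ becomes a fixed compact set. With coefficients evaluated at $u$,
$$q_s=Y,\qquad Y_s=\gamma-e^q+\sqrt\varepsilon\big(\gamma_u\xi+(\alpha-\beta e^q)Y\big)+\mathcal O(\varepsilon).$$
For $\varepsilon=0$ this is the Toda oscillator. Its energy $E=Y^2/2+e^q-\gamma q+\text{const}$, normalized by $\min E=0$, is uniformly convex on bounded sets. On such sets, the periods are bounded and $|\nabla E|\le C\sqrt E$.

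Let $X=(q,Y)$ be the current point, with $E=E(X)>0$. Consider the unperturbed orbit through $X$ for one period, and let $m$ be the median in time of $q$ along it. Choose
$$\xi(0)=0,\qquad \xi_s=L\operatorname{sign}(\gamma_u)\operatorname{sign}(m-q(s)).$$
Then $\xi$ is bounded and returns to $0$ after one period.

During this period, the perturbed orbit is displaced by $D=\sqrt\varepsilon\,\Xi+\mathcal O(\varepsilon)$, where $\Xi$ solves the variational equation. Since $\nabla E$ solves the adjoint equation,
$$\nabla E(X)\cdot\Xi=\oint Y\big(\gamma_u\xi+(\alpha-\beta e^q)Y\big)\,ds .$$
Put $I=\oint|q-m|\,ds$. Integrate the first term by parts, and use $\oint Y^2(\gamma-e^q)\,ds=\oint Y^2Y_s\,ds=0$ in the second. This gives
$$\nabla E(X)\cdot\Xi=L|\gamma_u|I-\delta\oint Y^2=8\gamma\sigma I+\delta\Big(\frac83\gamma I-\oint Y^2\Big).$$

The last bracket is strictly positive by Lemma 4, applied to both halves of the orbit, because $q_{ss}<\gamma$. It is continuous in $E$ and $u$. As $E\to0$, the oscillation becomes harmonic, so $I\asymp\sqrt E$ and $\oint Y^2=\mathcal O(E)$. The bracket is therefore at least $c\sqrt E$ throughout our compact set.

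For small $\eta$ and $\varepsilon$, it follows that $\nabla E(X)\cdot D\ge c\sqrt{\varepsilon E}$, and hence that $|D|\ge c\sqrt\varepsilon$. Uniform convexity gives $E(X+D)\ge E+c\sqrt{\varepsilon E}+c\varepsilon$. Thus $\sqrt E$ increases by at least $c\sqrt\varepsilon$ in one period. If $E(X)=0$, the control constructed for a sufficiently close point achieves half of this gain, by continuous dependence.

After $\mathcal O(\varepsilon^{-1/2})$ periods, each of slow duration $\mathcal O(\sqrt\varepsilon)$, the point has left the compact set. We stop at the end of the first period for which this happens. ∎

## 4 Minimum-time control problems

We first prove the three conclusions of Theorem 1 for systems of the form (9), which include the toy model.

### 4.1 Admissibility of the target

**Proposition 1.** *For every $\mu>\Lambda$, there are $r_2,C>0$ such that (2) holds for every $U\in\mathcal U_L$ as long as $r\le r_2$. For controls whose derivative has a fixed modulus of continuity $\omega$, the same is true for every $\mu>-\frac13\min\delta$.*

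*Proof.* Put $\Phi=\frac12\log H-\frac38\log\gamma(U)$. By (13) and (4),
$$\Phi(\ell)-\Phi(0)=\frac{\gamma_u(u)}{\gamma(u)}\int_0^\ell\Big(k(\phi+\tau/\ell)-\frac38\Big)U'\,d\tau-\frac{\delta(u)}3\ell+o(\ell)\le(\sigma(u)+o(1))\ell .$$
Choose $K$ large and $r_2$ small, so that this is at most $\mu\ell$ whenever the initial state satisfies $K\sqrt\varepsilon\le r\le r_2$. In that range, $\Phi=\log r+\mathcal O(1)$.

Suppose that $r(\tau)>K\sqrt\varepsilon$. Let $\tau_0\ge0$ be the smallest time such that $r\ge K\sqrt\varepsilon$ on $[\tau_0,\tau]$. Cover this interval by consecutive windows of the lengths $\ell$ prescribed by Lemma 3. Finitely many suffice, since $\ell\ge c\sqrt\varepsilon$. Summing over the complete windows and using Lemma 3(i) in the last one, we obtain
$$r(\tau)\le Cr(\tau_0)e^{\mu(\tau-\tau_0)}.$$
Either $\tau_0=0$, or $r(\tau_0)=K\sqrt\varepsilon\le Kr(0)$. Both cases give (2), for either sign of $\mu$.

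For the second statement, replace $3/8$ by $1/3$ in $\Phi$. Since $k-1/3$ has mean zero, we may replace $U'$ by $U'-U'(0)$ in the integral. The integral is then $\mathcal O(\ell\,\omega(\ell))=o(\ell)$, and the rest of the proof is unchanged. ∎

If $\mu<0$ and $r(0)\le r_0$, the right-hand side of (2) is at most $2Cr_0$. For small $r_0$, the orbit therefore never reaches $r=r_2$. This proves (i) and (iii) of Theorem 1 for (9).

### 4.2 Derivation of the minimum time

Assume $\Lambda>0$. An orbit that reaches $\hat z$ must reach $r=\min\{r_2,\sqrt{\hat z}\}$. Since $\sqrt\varepsilon\le r(0)$, Proposition 1 gives
$$T\ge\mu^{-1}\log(1/r(0))-C_\mu\qquad\text{for every }\mu>\Lambda.\tag{14}$$

For the upper bound, let $u\in(u_m,u_M)$ and $0<\mu<\sigma(u)$. From a state with $U=u$, apply the triangular wave
$$U'(\tau)=L\operatorname{sign}(\gamma_u(u))\operatorname{sign}\big(k(\phi+\tau/\ell)-3/8\big),\qquad0\le\tau\le\ell.\tag{15}$$
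It satisfies $U(\ell)=u$, and it stays in $[u_m,u_M]$ when $a$ is small. By (13) and (4), it increases $\frac12\log H$ by at least $\mu\ell$, provided that $a$ and $\varepsilon/a^2$ are small. Lemma 5 makes $\varepsilon/a^2$ small in bounded time, and this condition persists as $H$ grows.

Iterating (15), we obtain the following statement.

> (P) There is $C=C(u,\mu)$ such that, for every sufficiently small $\rho>0$, any state with $U=u$ and amplitude $r\le\rho$ can be steered to a state with $U=u$ and amplitude in $[\rho,C\rho]$, in slow time at most $\mu^{-1}\log(1/r)+C$.

Fix once and for all an interior value $u_*$ with $\sigma(u_*)>0$, and a small $\rho_*$ allowed in (P) for the pair $(u_*,\sigma(u_*)/2)$. By Lemma 3(ii), for small $\varepsilon$, the state provided by (P) is followed within bounded time by a peak of height at least $\hat z_0:=c\rho_*^2$.

Now let $0<\mu<\Lambda$, and choose an interior $u$ with $\sigma(u)>\mu$. We proceed in four steps.

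1. Move the control at speed $L$ from $U(0)$ to $u$.
2. Apply (P) with a small fixed $\rho$.
3. Move the control at speed $L$ to $u_*$.
4. Apply (P) with $\rho_*$, and wait for the next peak.

By (12), steps 1 and 3 change the amplitude by a bounded factor. All steps are therefore possible if first $\rho$, and then $r(0)$, are small enough. Only step 2 takes an unbounded time. Thus, for $\hat z\le\hat z_0$,
$$T\le\mu^{-1}\log(1/r(0))+C_\mu .$$
Together with (14), this proves Theorem 1(ii) for (9).

### 4.3 The critical speed

We return to the toy model. The cases $L\ne L_c$ of Theorem 2(ii) follow from Sections 4.1 and 4.2, so we now take $L=8/3$.

At this speed, gain and damping cancel at leading order. Rounding of the peaks gives the control a relative advantage of order $\varepsilon/a^2$. Keeping the control above $u_m$ causes a relative loss of order $a$. We show that these effects balance at $a\asymp\varepsilon^{1/3}$.

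#### 4.3.1 Lower bound

Put $\bar a=c_*\varepsilon^{1/3}$, $u=1+11\bar a$, and $\Gamma=1+22\bar a$, where $c_*>0$ will be chosen small. Start at a trough $w=w_0$ with $U=u$ and $K\sqrt\varepsilon\le a\le\bar a$, where $K$ is large. Since $2\ell\le4\bar a$, every $L$-Lipschitz continuation of the control stays in $[1,\Gamma]\subset[1,u_M]$ on $[0,2\ell]$.

For $m\in[0.9w_0,\,0.1w_0]$, use $U'=L\operatorname{sign}(m-w)$ until the next trough. By Lemma 3, this trough occurs at time $\ell+o(\ell)$, after one peak and two transversal crossings of $w=m$. The net change of $U$ is therefore continuous in $m$.

The fraction of time spent in $\{w<m\}$ is $\sqrt{1-m/w_0}+o(1)$. It is below $1/2$ at one end of the range of $m$, and above $1/2$ at the other. We can thus choose $m$ so that $U$ returns to $u$. Then $\int U'=0$, and (10) gives
$$\Delta H=\int\Big(\frac83|w-m|-Uy^2\Big)d\tau+\mathcal O(a^4)\ge\frac1\Gamma\int\Big(\frac83\Gamma|w-m|-y^2\Big)d\tau-C\bar a a^3 .$$

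Since $y'\le\Gamma-x/2$, Lemma 4 applies to both monotone branches of $w$. The descending branch contributes a non-negative amount. On the ascending branch, integrating $y'\le\Gamma-x/2$ in $w$ and using $dz/dw=x$ gives
$$p^2-y^2\ge z-\varepsilon .$$
Within distance $\varepsilon$ of the maximum of $w$, we have $z\asymp a^2$, and so $p-|y|\ge ca$. Consequently,
$$\Delta H\ge c\varepsilon a-C\bar aa^3\ge(c-Cc_*^3)\,\varepsilon a,$$
with $c,C$ independent of $c_*$. For small $c_*$, finitely many repetitions lead to $a>\bar a$. The next peak then has $z\ge\bar a^2/4$.

To reach a suitable first trough from $\mathbf e$, move the control to $u$ at speed $L$. By (12), we still have $r=\mathcal O(\sqrt\varepsilon)$. Since $\sigma(u)\to0$ and $\bar a\gg\sqrt\varepsilon$, Lemma 5 raises $r/\sqrt\varepsilon$ above any prescribed constant. Then hold $U=u$ until the next trough. This proves $z_\varepsilon^{\max}\ge c\varepsilon^{2/3}$.

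#### 4.3.2 Upper bound

Lemma 2 concerns only the integrals (5), so it remains exact for $\varepsilon>0$ when applied between consecutive peaks. We need a perturbed version of Lemma 1.

**Lemma 6.** *Fix $\bar Z>0$ and let $\varepsilon$ be small. Suppose that the orbit has a peak of height $Z_0\in[\varepsilon^{2/3},\bar Z]$ at time $0$, and put $\rho=\sqrt{Z_0}$. Then the next peak occurs at a time $\ell\asymp\rho$, after exactly one trough, and has height $Z_1\asymp Z_0$. The numbers (5) satisfy*
$$A=A_{\rm f}(Z_0)+\frac{c_1\varepsilon U(0)}{\sqrt{Z_0}}+\mathcal O(\varepsilon),\qquad B=B_{\rm f}(Z_1)+\frac{c_1\varepsilon U(\ell)}{\sqrt{Z_1}}+\mathcal O(\varepsilon),\tag{16}$$
*where $c_1>0$ is an absolute constant.*

*Proof.* *Step 1: shape of the orbit.* The function $G=z+F(y)$ satisfies $dG/dw=U/(1+y)$ wherever $y\ne0$. On a monotone branch of $w$ adjacent to a peak of height $Z$, put $\nu=\log(Z/z)$. Then
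$$F(y)=F_0-\varepsilon\int_0^\nu\frac U{1+y}\,d\nu,\qquad F_0=Z(1-e^{-\nu}).\tag{17}$$

Suppose that $Z\asymp Z_0$ and $1+y\asymp1$ on the branch, and put $\nu_1=cZ/\varepsilon$ with $c$ small. For $\nu\le\nu_1$, we have $F_0/2\le F(y)\le F_0$. This part of the branch lasts $\varepsilon\int_0^{\nu_1}d\nu/|y|\asymp\rho$. For $\nu\ge\nu_1$, the variable $x$ is smaller than any power of $\varepsilon$, because $Z/\varepsilon\ge c\varepsilon^{-1/3}$. There $y'\asymp1$, so the branch ends at a trough, and this second part also lasts a time of order $\rho$.

This description applies to the descending branch, where $G\le Z_0$. Its trough $w=w_*$ has $-w_*\asymp Z_0$ and $G\le\varepsilon$. On the following ascending branch,
$$G\le\varepsilon+u_M(w-w_*),\qquad w\le\varepsilon\log(Z_0/\varepsilon)+\varepsilon z/Z_0=o(Z_0+z).$$
Hence $G=\mathcal O(Z_0)$, the variables $y$ and $w$ are bounded, and $dG/dw\asymp1$. We have $y'\ge1/2$ until $w\ge-C\varepsilon$. From then on $G\asymp Z_0$, so $y'\le-1$ whenever $F(y)\le G/2$. As $w$ is bounded, $y$ must vanish, and it does so at a peak of height $Z_1\asymp Z_0$. The description therefore applies to both branches, and $\ell\asymp\rho$.

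*Step 2: two integrals on each branch.* Let $u$ be the value of the control at the adjacent peak, so that $U/(1+y)=u+\mathcal O(\rho)$. Write $1/|y|=\chi(F(y))$ on the branch. Then
$$\chi(F)=(2F)^{-1/2}(1+\mathcal O(\rho)),\qquad \frac{d\chi}{dF}=-(2F)^{-3/2}(1+\mathcal O(\rho)).$$
Since $\varepsilon\le\rho^3$, (17) gives $F(y)/F_0=1+\mathcal O(\rho(1+\nu))$ for $\nu\le\nu_1$. By the mean value theorem,
$$\frac1{|y|}=\chi(F_0)+\frac{\varepsilon u\nu}{(2F_0)^{3/2}}\big(1+\mathcal O(\rho(1+\nu))\big)=\frac{1+\mathcal O(\rho(1+\nu))}{\sqrt{2F_0}}.\tag{18}$$

Consider the measure
$$x(1+y)\,d\tau=\big(|y|^{-1}\pm1\big)Ze^{-\nu}\,d\nu,$$
where $\pm$ is the sign of $y$. The range $\nu\ge\nu_1$ contributes less than any power of $\varepsilon$ to all integrals below. Since $d|y|/dF=\chi\pm1$, the integral $\int_0^Z(\chi(F_0)\pm1)\,dF_0$ equals $A_{\rm f}(Z)$ on the descending branch and $B_{\rm f}(Z)$ on the ascending one.

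By the first expression in (18), the masses $M_0$ and $M_1$ of the two branches are given by the right-hand sides of (16), with
$$c_1=\int_0^\infty\nu e^{-\nu}(2-2e^{-\nu})^{-3/2}\,d\nu .$$
By the second expression, the distance in time from the peak is
$$\varepsilon Z^{-1/2}S(\nu)\big(1+\mathcal O(\rho(1+\nu))\big),\qquad S(\nu)=\int_0^\nu(2-2e^{-s})^{-1/2}ds .$$
The integral of this distance against the measure is therefore $\varepsilon(c_2+\mathcal O(\rho))$, with the same constant $c_2=\int_0^\infty Se^{-\nu}\,dS(\nu)$ on both branches.

*Step 3: conclusion.* Insert $U=y'+x(1+y)$ into (5), and use $\int_0^\ell y=\varepsilon\log(Z_1/Z_0)$. The two terms containing $c_2$ cancel, leaving
$$A=M_0+\frac\varepsilon\ell\log\frac{Z_1}{Z_0}+\mathcal O(\varepsilon),\qquad B=M_1-\frac\varepsilon\ell\log\frac{Z_1}{Z_0}+\mathcal O(\varepsilon).$$
Since $\varepsilon/\rho\le\rho^2$, this first gives $A=\sqrt{2Z_0}+\mathcal O(\rho^2)$ and $B=\sqrt{2Z_1}+\mathcal O(\rho^2)$. But $B-A=\mathcal O(\ell^2)$, because $U$ is Lipschitz. Hence $\log(Z_1/Z_0)=\mathcal O(\rho)$, and (16) follows. ∎

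*End of the proof of Theorem 2.* Take $\bar Z\ge u_M+1$. Let $\tau_n$ and $Z_n$ be the times and heights of consecutive peaks. Define $A_n,B_n$ by (5) on $[\tau_n,\tau_{n+1}]$, and put $V_n=\psi(U(\tau_n))/A_n$.

Suppose that $K\varepsilon^{2/3}\le Z_n\le\bar Z$, with $K$ large. Then $Z_{n+1}\ge\varepsilon^{2/3}$. Also,
$$Z_{n+1}\le B_{\rm f}(Z_{n+1})\le u_MA_n+o(1)\le\bar Z,$$
so Lemma 6 applies at both peaks. In (16), the numbers $A_{n+1}$ and $B_n$ carry the same correction $c_1\varepsilon U(\tau_{n+1})/\sqrt{Z_{n+1}}$. Lemma 1 therefore gives
$$\frac1{A_{n+1}}-\frac1{B_n}\ge\frac23-\frac{C\varepsilon}{Z_n}.$$
Combining this with Lemma 2, we obtain, for large $K$,
$$V_{n+1}-V_n\ge c\sqrt{Z_n}-\frac{C\varepsilon}{Z_n}\ge\frac c2\sqrt{Z_n},\qquad V_j\asymp Z_j^{-1/2}\quad(j=n,n+1).\tag{19}$$

We claim that an orbit with $r(0)\le K_1\varepsilon^{1/3}$ satisfies $z=\mathcal O(\varepsilon^{2/3})$ for all time. We may assume $K_1^2\ge2K$. Suppose that $r(\tau)>K_1\varepsilon^{1/3}$, and let $\tau_0<\tau$ be the last earlier time at which equality holds. By Lemma 3, $z=\mathcal O(\varepsilon^{2/3})$ up to the first peak after $\tau_0$.

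At a peak, $r^2\le2z$, so every peak in $[\tau_0,\tau]$ has height at least $K\varepsilon^{2/3}$. By (19), $V_n$ increases along these peaks, up to and including the first peak after $\tau$. All their heights are therefore $\mathcal O(\varepsilon^{2/3})$, and so is $z(\tau)$. This proves the claim, and with it Theorem 2(ii).

For (iii), let $L\le8/3$, so that $\mathcal U_L\subset\mathcal U_{8/3}$. Follow the orbit through $(y_0,z_0)$ forward if $y_0\ge0$, and backward with a constant control if $y_0<0$. By regular perturbation theory, it meets a peak of height $z_0+F(y_0)+\mathcal O(\varepsilon)$ in bounded fast time. Choose $\bar Z$ larger than this height. By (19), some peak from then on has height below $K\varepsilon^{2/3}$. Starting from that peak, the claim gives the bound for $L=L_c$, and Section 4.1 gives the bound for $L<L_c$. ∎

## 5 Extension to more general planar fast-slow models

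It remains to put (1) in the form (9).

**1) Model structure.** Since $f_y>0$, we can use the local coordinates
$$\tilde y=f(y,z,\varepsilon),\qquad \tilde z=-(f_yh)(0,0,0)\,z .$$
They satisfy
$$\dot{\tilde y}=\varepsilon f_yg+z(f_yh+f_zf),\qquad \dot{\tilde z}=\tilde z\tilde y .$$
The coefficients are $C^2$ in the new coordinates. Taylor's formula gives
$$\dot{\tilde y}=\varepsilon\big(\tilde\gamma(u)+\alpha(u)\tilde y\big)-\tilde z(1+\beta\tilde y)+\mathcal O\big((\varepsilon+\tilde z)(\tilde y^2+\tilde z+\varepsilon)\big),$$
where, with all functions evaluated at the origin,
$$\tilde\gamma=f_y\gamma,\qquad\alpha=g_y+\frac{f_{yy}}{f_y}\gamma,\qquad\beta=\frac{f_{yy}}{f_y^2}+\frac{h_y+f_z}{f_yh}.$$
In slow time, this is (9).

**2) Invariance of the threshold.** We have $\tilde\gamma_u/\tilde\gamma=\gamma_u/\gamma$ and
$$\beta\tilde\gamma-\alpha=\gamma\,\frac{h_y+f_z}h-g_y=\delta .$$
Thus $\sigma$, $\Lambda$, and $L_c$ are unchanged. The target is multiplied by a positive constant. Since $\tilde y=f_y(0)y+\mathcal O(y^2+z+\varepsilon)$ and both amplitudes are at least $\sqrt\varepsilon$, the old and new amplitudes are comparable. Sections 4.1 and 4.2 now give Theorem 1. ∎

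**3) An example.** Consider the SIR model with slow demography,
$$\dot S=\varepsilon(u(t)-S)-SI,\qquad\dot I=I(S-1-\varepsilon),\qquad u_m>1 .$$
The birth rate $u$ is scaled so that it equals the basic reproduction number as $\varepsilon\to0$, and the unit of slow time is the mean lifetime. With $y=S-1$ and $z=I$, we find $\gamma(u)=u-1$ and $\delta(u)=u$. Hence
$$L_c=\tfrac83\,u_m(u_m-1).$$
If the speed of the birth rate is bounded by some $L<L_c$, an orbit starting at the endemic equilibrium keeps $I=\mathcal O(\varepsilon)$ for all time. For every $L>L_c$, a suitable birth rate with that speed bound produces an outbreak whose size is independent of $\varepsilon$.
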